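\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\expit}{\operatorname{expit}}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{flushleft}
{\Large\bf Which Logistic Missing Data Mechanisms Identify Subgroup Causal Effects? A Necessary and Sufficient Condition}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\bf Summary}.\quad
When the covariate that defines subgroups is missing not at random, subgroup causal effects are known to be identifiable under several particular mechanisms, each treated by its own argument. We give a necessary and sufficient condition for an arbitrary logistic missing data mechanism to identify the joint distribution of categorical variables, globally and at almost all parameter values. The complete-data distribution is unrestricted, and any auxiliary margins may be used. A counting condition must hold, and every part of the model that has no spare degree of freedom must be either monotone or linear after a change of variables. For hierarchical mechanisms in any number of variables, the answer can be read off from the model formula. If the mechanism has main effects of the treatment and the outcome and no auxiliary margin is available, failure of the condition leaves even the signs of the subgroup effects unidentified. We also classify all hierarchical mechanisms in a completely randomized experiment. There the main-effects mechanism is identifiable for any number of subgroups, even with a binary outcome.
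\end{quotation}

\section{Introduction}

Randomization identifies the average effect of a treatment. It does not by itself identify the effect in a subgroup whose defining covariate is missing for reasons related to its own value. Ding and Geng [1] studied four restricted mechanisms for this problem. Three are conditional independence restrictions and lead to linear equations. The fourth is a logistic model in which missingness depends on the treatment, the covariate and the outcome together. For binary variables it leads to a quadratic equation, which may have two admissible roots. All four are logistic regressions with some coefficients set to zero. This raises the question of which logistic regressions identify the subgroup effects.

Logistic and log-linear models for nonignorable nonresponse go back to [2, 3]. Counting parameters does not settle their identifiability, and local identifiability does not imply global identifiability [4]. Conditions are available for particular models with binary variables [4--6]. More general results assume a variable excluded from the mechanism [7--11], a parametric distribution for the data [12--14], or an additive mechanism matched to known margins [15, 16]. Marginal independence has been used to remove selection bias [17]. The complete graphical criterion of [18] concerns identification at every distribution, and it therefore rules out variables that affect their own missingness. To our knowledge, no necessary and sufficient condition has been given for a general logistic mechanism.

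In this paper we give such a condition. It shows that identification has exactly three sources: spare degrees of freedom, monotonicity as in [15, 16], and linearity as in the first three mechanisms of [1]. The main difficulty is to prove that there is no fourth. We then determine when the subgroup effects are identifiable although the joint distribution is not. For mean differences and hierarchical mechanisms, the two cases found in [1] turn out to be the only ones.

Several of our tools come from outside statistics. The monotonicity condition is the sign condition of M\"uller and Regensburger [19]. The counting condition and block decomposition are of a kind familiar from sparse elimination and structured matrices [20, 21]; see also [22]. The closest predecessor of our key lemma is a theorem of Esterov [23]: a reduced irreducible square polynomial system with independent coefficients has a discriminant hypersurface unless it is essentially linear. We need a version for positive solutions, real exponents, and coefficients shared between equations. We prove it directly, guided by the linearity of contact loci as used in [24]. A related result in [25] obtains nondegenerate multiple solutions under a finiteness hypothesis.

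Section 2 gives the notation, and Section 3 describes the mechanisms. Section 4 states the results, Section 5 explains how to check the condition, and Section 6 applies it to the models of [1]. Section 7 discusses limitations. The proofs are in the Supporting Materials.

\section{Notation and Assumptions}

Let $T$ be a binary treatment, $X$ a covariate with levels $1,\dots,J$, and $Y$ an outcome with $K$ distinct numerical values, where $J,K\ge2$. Let $M=1$ if $X$ is missing and $M=0$ otherwise. The vector $W$ collects the variables that are always observed: $T$, $Y$ and possibly further categorical covariates. It takes $n$ values. We write $Y(t)$ and $M(t)$ for the potential outcomes.

\begin{assumption}
The subjects are independent draws from one population, $Y=Y(T)$, $M=M(T)$, and every value of $(X,W)$ has positive probability.
\end{assumption}

\begin{assumption}[Latent ignorability]
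$T$ is independent of $\{Y(1),Y(0),M(1),M(0)\}$ given $X$ and the further covariates.
\end{assumption}

\begin{assumption}[Complete randomization]
$W=(T,Y)$ and $T\ind\{Y(1),Y(0),M(1),M(0),X\}$.
\end{assumption}

Assumption 1 is in force throughout. Assumption 2 leaves the distribution of $(X,W)$ unrestricted, and Assumption 3 restricts it by $T\ind X$. When $W=(T,Y)$, either one gives
\[
CE_x=E\{Y(1)-Y(0)\mid X=x\}=E(Y\mid T=1,X=x)-E(Y\mid T=0,X=x).
\]

Let $\C$ be the set of cells $(x,w)$, and let $p\in\R^\C$ be the vector of cell probabilities. Write $p=f+q$, where $f$ is the part with $M=0$ and $q$ the part with $M=1$. Under Assumption 3 we take these probabilities conditional on $T$. Products, quotients and functions of vectors are entrywise, and ``$+$'' in place of an argument denotes summation over it.

The observed data determine $f$ and $q(+,w)$. Under Assumption 2 we also allow \emph{auxiliary information}: the values of any fixed collection of linear functions of $p$, which we count as part of the observed data. An example is the distribution of $X$ from a registry or a refreshment sample.

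\section{Missing Data Mechanisms}

A \emph{logistic mechanism} is a linear subspace $L\subset\R^\C$, the column space of a design matrix, together with the restriction
\[
\eta(x,w)=\operatorname{logit}P(M=1\mid X=x,W=w),\qquad \eta\in L .
\]
We say that $L$ has the \emph{main effects} of a variable if it contains all functions of that variable.

A \emph{hierarchical} mechanism is given by sets of variables called generators, none of which contains another. The space $L$ consists of the sums of arbitrary functions of the generators. For example, $[TX][Y]$ means $\eta=a(t,x)+c(y)$. Mechanisms 1 to 4 of [1] are $[TY]$, $[TX]$, $[XY]$ and, for binary variables, $[T][X][Y]$. A hierarchical mechanism is nonignorable if some generator contains $X$.

\begin{definition}
Two parameters $(p,\eta)$ are \emph{equivalent} if they give the same observed data distribution. A quantity is \emph{generically identifiable} if, for Lebesgue almost every parameter, it has the same value at all equivalent parameters.
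\end{definition}

This is a global property, since the equivalent parameter may lie anywhere in the model.

Let $N$ be the space of changes in $p$ that the margins and the design cannot detect. Under Assumption 2 without auxiliary information it is
\[
N_0=\{\delta\in\R^\C:\ \delta(+,w)=0\text{ for all }w\}.
\]
With auxiliary information, $N$ is the subspace of $N_0$ on which the known linear functions vanish. Under Assumption 3 it is
\[
N_R=\{\delta\in N_0:\ \delta(1,x,+)=\delta(0,x,+)\text{ for all }x\},
\]
where cells are written $(t,x,y)$. Since $q=fe^\eta$, the parameters equivalent to $(p,\eta)$ are exactly the pairs $(p+\delta,\eta+h)$ with
\begin{equation}\label{eq:main}
h\in L,\qquad \delta=q\,(e^h-1)\in N .
\end{equation}
Thus the joint distribution of $(X,W,M)$ is identified at $(p,\eta)$ exactly when $h=0$ is the only solution of \eqref{eq:main}.

For a set of cells $Z$, let $L(Z)$ and $N(Z)$ be the subspaces of vectors in $L$ and $N$ that vanish outside $Z$. Define the \emph{excess}
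\[
\ex(Z)=\dim L(Z)+\dim N(Z)-|Z| .
\]
This is the number of parameters that act only within $Z$, minus the number of constraints available for them. The inclusion $L(Z)+L(Z')\subset L(Z\cup Z')$ and its analogue for $N$ give
\begin{equation}\label{eq:super}
\ex(Z\cup Z')+\ex(Z\cap Z')\ge \ex(Z)+\ex(Z').
\end{equation}

Suppose that $\ex(Z)\le0$ for all $Z$, and call $Z$ \emph{tight} if $\ex(Z)=0$. By \eqref{eq:super}, unions and intersections of tight sets are tight. Choose any maximal chain $\emptyset=Z_0\subsetneq\dots\subsetneq Z_m$ of tight sets. Its \emph{blocks} are the sets $B=Z_j\setminus Z_{j-1}$. Each block carries the pair $(L_B,N_B)$ obtained by restricting the vectors of $L(Z_j)$ and $N(Z_j)$ to $B$. The blocks are the parts of the model with no spare degree of freedom. There may be none.

\begin{definition}
A pair $(L,N)$ of subspaces of $\R^B$ is

\noindent(1) \emph{monotone} if no nonzero $h\in L$ and $\delta\in N$ have the same sign ($+$, $-$ or $0$) in every cell;

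\noindent(2) \emph{linear} if there are a finite set $V$ and maps $\tau,\sigma:B\to V$ such that, writing $z_\tau=z\circ\tau$ and $z_\sigma=z\circ\sigma$,
\[
L=\{z_\tau-z_\sigma:z\in\R^V\},\qquad z_\sigma N\subset N\ \text{ for all }z\in\R^V .
\]
\end{definition}

The additive nonignorable model with known margins [15] has $N=L^\perp$, so it is monotone. For a linear pair, multiplication by $e^{z_\sigma}$ turns \eqref{eq:main} into a linear system in $e^z$. Conditional independence mechanisms are linear with $\sigma$ constant.

\section{Identifiability of Causal Effects}

We first characterize identifiability of the joint distribution, and then turn to the subgroup effects.

\begin{theorem}\label{thm:main}
Under Assumption 2, with any auxiliary information and any logistic mechanism $L$, the joint distribution is generically identifiable if and only if

\noindent(i) $\ex(Z)\le0$ for every set of cells $Z$, and

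\noindent(ii) every block is monotone or linear.

\noindent If (i) fails, almost every parameter has a continuum of equivalent parameters. If (i) holds and (ii) fails, almost every parameter is locally identified, but global identification fails on a nonempty open set of parameters.
\end{theorem}

The theorem holds for every choice of the maximal chain. The design matrix is arbitrary, so numerical scores and partial interactions are covered. The proof does not use the causal roles of the variables. Hence $X$ may also be an outcome, or a vector whose components are missing together.

Ignorable hierarchical mechanisms always identify the joint distribution. For the others the condition takes a simple form.

\begin{theorem}\label{thm:hier}
Under Assumption 2 without auxiliary information, consider a nonignorable hierarchical mechanism with $d=\dim L$ parameters. The joint distribution is generically identifiable if and only if either

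\noindent(1) $d<n$, or

\noindent(2) $d=n$ and the mechanism is $[XA]$ or $[XA][D]$ for some sets $A$ and $D$ of fully observed variables.
\end{theorem}

Thus one spare degree of freedom is enough for global identification, and no variable needs to be excluded from the mechanism. With no spare degree of freedom, only the two listed forms are identifiable.

Distributions with $T\ind X$ form a null set under Assumption 2, so randomized experiments need their own theorem.

\begin{theorem}\label{thm:rand}
Let Assumption 3 hold, and take $N=N_R$.

\noindent(1) Suppose that $L$ has the main effects of $X$ and of at least one of $T$ and $Y$. Then (i) and (ii) together are sufficient for generic identifiability of the joint distribution, and (i) is necessary. If $L$ contains $[TX]$, then (ii) is also necessary.

\noindent(2) Under a nonignorable hierarchical mechanism other than $[X]$, the joint distribution is generically identifiable if and only if either $d<2K+J-1$, or $d=2K+J-1$ and there is only one generator. Under $[X]$ the condition is $J\le 2K-1$.
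\end{theorem}

Table 1 lists all the cases for three variables. For a mechanism with main effects only, each further subgroup adds one parameter. Under randomization it also adds one constraint, which explains the three entries ``always''.

\begin{table}[ht]
\centering
\caption{Necessary and sufficient conditions for generic identifiability of the joint distribution when $W=(T,Y)$.}
\medskip
\begin{tabular}{llll}
\hline
Mechanism & $d$ & Assumption 2 & Assumption 3\\
\hline
{}$[X]$ & $J$ & $J\le 2K$ & $J\le 2K-1$\\
{}$[T][X]$ & $J+1$ & $J\le 2K-1$ & always\\
{}$[X][Y]$ & $J+K-1$ & $J\le K+1$ & always\\
{}$[T][X][Y]$ & $J+K$ & $J<K$ & always\\
{}$[TX]$ & $2J$ & $J\le K$ & $J\le 2K-1$\\
{}$[XY]$ & $JK$ & $J=2$ & $J=2$ or $(J,K)=(3,2)$\\
{}$[TX][Y]$ & $2J+K-1$ & $2J\le K+1$ & $J<K$\\
other nonignorable hierarchical & & never & never\\
\hline
\end{tabular}
\end{table}

One might hope that the subgroup effects remain identifiable when the joint distribution is not. The next theorem shows that this rarely happens.

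\begin{theorem}\label{thm:ce}
Let $W=(T,Y)$, with no auxiliary information, and let $L$ be any logistic mechanism with the main effects of $Y$.

\noindent(1) Under Assumption 2, $(CE_1,\dots,CE_J)$ is generically identifiable if and only if the joint distribution is.

\noindent(2) Under Assumption 2, suppose that $L$ also has the main effects of $T$ and that the joint distribution is not generically identifiable. Then every parameter in some nonempty open set has an equivalent parameter at which some $CE_x$ has the strictly opposite sign.

\noindent(3) Under Assumption 3, the equivalence in (1) holds if $L$ has the main effects of $X$, and either $K\ge3$ or $L$ has the main effects of $T$.
\end{theorem}

Part (2) also rules out identification of causal risk ratios and odds ratios, because their logarithms have the sign of $CE_x$.

Ding and Geng [1, Theorems 2(1) and 3(2)] showed that $CE_x$ is identifiable if $M\ind Y\mid(T,X)$, and also under Assumption 3 if $Y$ is binary and $M\ind T\mid(X,Y)$. Theorem \ref{thm:ce} covers every other nonignorable hierarchical mechanism, which gives the following converse.

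\begin{corollary}
For a hierarchical mechanism in $(T,X,Y)$ without auxiliary information, $(CE_1,\dots,CE_J)$ is generically identifiable if and only if at least one of the following holds:

\noindent(a) the mechanism is ignorable or satisfies the condition in Table 1;

\noindent(b) the mechanism does not involve $Y$;

\noindent(c) Assumption 3 holds, $Y$ is binary, and the mechanism does not involve $T$.
\end{corollary}

\section{Computational Details}

The condition involves only the design matrix and the known constraints, so it can be checked before any data are collected. Condition (i) holds exactly when $qL\cap N=\{0\}$ for almost every positive $q$, by Lemma 1 below. One rank computation at a random $q$ therefore decides it with probability one. By \eqref{eq:super}, the tight sets can be found by submodular minimization.

For a block $B$, let the columns of $\mathbf G$ and $\mathbf H$ be bases of $L_B$ and $N_B^\perp$. The block is monotone exactly when $\det\{\mathbf H^{\top}\operatorname{diag}(q)\mathbf G\}$ has no positive zero. By the Cauchy--Binet formula, this means that the nonzero products of corresponding maximal minors of $\mathbf G$ and $\mathbf H$ all have one sign.

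If the block is not monotone, draw $h\in L_B$ and $\delta\in N_B$ from a joint density. With probability one, the block is linear exactly when
\[
(\delta/h)L_B+N_B+\operatorname{span}(\delta h)\ne\R^B .
\]
Indeed, for a linear block and $h=z_\tau-z_\sigma$ we have $\delta h=(\delta/h)(z_\tau^2-z_\sigma^2)-2z_\sigma\delta$. So $\delta h$ lies in $(\delta/h)L_B+N_B$, which is a proper subspace because both summands contain $\delta$. For any other nonmonotone block, Lemma 3 gives full rank at one pair $(h,\delta)$, and hence at almost all pairs.

\section{Application to the Models of Ding and Geng}

Let $X$ and $Y$ be binary. Under Assumption 2, mechanism 4 of [1] has $d=n=4$ and three generators, so Theorems \ref{thm:hier} and \ref{thm:ce} predict a sign reversal. Here is one. With rows $t=0,1$, columns $y=0,1$ and a common normalizing constant, let
\[
f(\cdot,1,\cdot)=\begin{pmatrix}1&1\\1&1\end{pmatrix},\quad
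f(\cdot,2,\cdot)=\begin{pmatrix}1&4\\4&16\end{pmatrix},\quad
q(\cdot,+,\cdot)=\begin{pmatrix}2&15\\10/3&34\end{pmatrix}.
\]
Consider the rank-one matrices
\[
O=\begin{pmatrix}1&3\\2/3&2\end{pmatrix},\qquad O'=\begin{pmatrix}32/17&12\\8/3&17\end{pmatrix}.
\]
The data are fitted exactly by odds of missingness $O$ in both subgroups, which gives $CE_1=-1/42$. They are also fitted exactly by odds $O'$ for $x=1$ and $O'/16$ for $x=2$, which gives $CE_1=43/3510$.

Either of two additions removes this ambiguity at almost all parameters. The first is complete randomization, as in the defibrillator trial analyzed in [1]. The odds ratio condition of [1, Theorem 4] is then not needed. The second is one more observed binary covariate, even if it has its own main effect on missingness, because then $d=5<8=n$. This case leads to two quadratic equations of the kind whose common positive root is assumed to be unique in [6, Theorem 5]. Theorem \ref{thm:hier} shows that such uniqueness is generic.

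The sensitivity analysis in [1] uses $[TX][Y]$ with the coefficient of $Y$ held fixed. Under randomization this model has $d=5=2K+J-1$ and two generators. That coefficient is therefore locally identified at almost every parameter, but the model is not globally identifiable.

\section{Discussion}

For categorical data with an unrestricted distribution, Theorem \ref{thm:main} decides the identifiability of every logistic mechanism. A nonsingular information matrix establishes only condition (i). A model can pass that check and still admit two exact fits with opposite conclusions about a subgroup.

The results also apply to continuous outcomes, a case left open in [1]. Under Assumption 2, let $\eta=a(t)+b(x)+c(y)$ with $c$ an unknown continuous function, and let the densities be continuous and positive. Then \eqref{eq:main} holds at every $y$. Fix any $J+1$ outcome values. By Table 1, $h$ vanishes at these values unless the corresponding values of $q$ lie in a null set. Then $h$ depends only on $y$, and \eqref{eq:main} forces $h=0$.

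Three limitations remain. First, generic statements exclude a null set that may contain distributions of interest, such as those with $X\ind(T,Y)$, and estimation can be unstable near it. Second, under Assumption 3 we have not settled every nonhierarchical mechanism. In particular, we have not shown that (ii) is necessary for those that do not contain $[TX]$. Third, several variables with separate missingness indicators are not covered.

\section*{References}

\begin{enumerate}\small
\item Ding P and Geng Z. Identifiability of subgroup causal effects in randomized experiments with nonignorable missing covariates. {\it Statistics in Medicine} 2014; {\bf 33}:1121--1133.
\item Fay RE. Causal models for patterns of nonresponse. {\it Journal of the American Statistical Association} 1986; {\bf 81}:354--365.
\item Baker SG and Laird NM. Regression analysis for categorical variables with outcome subject to nonignorable nonresponse. {\it Journal of the American Statistical Association} 1988; {\bf 83}:62--69.
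\item Glonek GFV. On identifiability in models for incomplete binary data. {\it Statistics and Probability Letters} 1999; {\bf 41}:191--197.
\item Ma WQ, Geng Z, and Hu YH. Identification of graphical models for nonignorable nonresponse of binary outcomes in longitudinal studies. {\it Journal of Multivariate Analysis} 2003; {\bf 87}:24--45.
\item Jin Y, Luo S, Wang X, and Geng Z. Mediation analysis with multiple mediators subject to missing not at random. arXiv:2607.27669, 2026.
\item D'Haultf{\oe}uille X. A new instrumental method for dealing with endogenous selection. {\it Journal of Econometrics} 2010; {\bf 154}:1--15.
\item Wang S, Shao J, and Kim JK. An instrumental variable approach for identification and estimation with nonignorable nonresponse. {\it Statistica Sinica} 2014; {\bf 24}:1097--1116.
\item Miao W and Tchetgen Tchetgen EJ. Identification and inference with nonignorable missing covariate data. {\it Statistica Sinica} 2018; {\bf 28}:2049--2067.
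\item Yang S, Wang L, and Ding P. Causal inference with confounders missing not at random. {\it Biometrika} 2019; {\bf 106}:875--888.
\item Zuo S et al. Identification and estimation of the conditional average treatment effect with nonignorable missing covariates, treatment, and outcome. arXiv:2602.19378, 2026.
\item Miao W, Ding P, and Geng Z. Identifiability of normal and normal mixture models with nonignorable missing data. {\it Journal of the American Statistical Association} 2016; {\bf 111}:1673--1683.
\item Beppu K, Choi J, Morikawa K, and Im J. Identification enhanced generalised linear model estimation with nonignorable missing outcomes. arXiv:2204.10508, 2022.
\item Sun J and Fu B. Identification and estimation of causal effects with confounders missing not at random. arXiv:2303.05878, 2023.
\item Hirano K, Imbens GW, Ridder G, and Rubin DB. Combining panel data sets with attrition and refreshment samples. {\it Econometrica} 2001; {\bf 69}:1645--1659.
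\item Sadinle M and Reiter JP. Sequentially additive nonignorable missing data modelling using auxiliary marginal information. {\it Biometrika} 2019; {\bf 106}:889--911.
\item Evans RJ and Didelez V. Recovering from selection bias using marginal structure in discrete models. {\it UAI Workshop on Advances in Causal Inference}, 2015.
\item Nabi R, Bhattacharya R, and Shpitser I. Full law identification in graphical models of missing data: completeness results. {\it International Conference on Machine Learning}, 2020.
\item M\"uller S and Regensburger G. Generalized mass action systems: complex balancing equilibria and sign vectors of the stoichiometric and kinetic-order subspaces. {\it SIAM Journal on Applied Mathematics} 2012; {\bf 72}:1926--1947.
\item Sturmfels B. On the Newton polytope of the resultant. {\it Journal of Algebraic Combinatorics} 1994; {\bf 3}:207--236.
\item Murota K. {\it Matrices and Matroids for Systems Analysis}. Springer, 2000.
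\item Feliu E, Henriksson O, and Pascual-Escudero B. Generic consistency and nondegeneracy of vertically parametrized systems. arXiv:2304.02302, 2023.
\item Esterov A. Galois theory for general systems of polynomial equations. {\it Compositio Mathematica} 2019; {\bf 155}:229--245.
\item Furukawa K and Ito A. A combinatorial description of dual defects of toric varieties. {\it Communications in Contemporary Mathematics} 2021; {\bf 23}.
\item Feliu E, Henriksson O, and Pascual-Escudero B. The generic geometry of steady state varieties. arXiv:2412.17798, 2024.
\end{enumerate}

\clearpage
\begin{flushleft}{\Large\bf Supporting Materials}\end{flushleft}

\section{Proofs of the Theorems}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Rescaling $p$ changes neither the solutions $h$ of \eqref{eq:main} nor $CE_x$, so we drop its normalization. Under Assumption 2, $(p,\eta)\mapsto(q,\eta)$ is then a diffeomorphism of $\R_{>0}^\C\times L$. Generic identifiability thus means that \eqref{eq:main} has only the zero solution for almost every positive $q$.

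Call a positive vector $q$ \emph{regular} for a pair $(L,N)$ if $qL\cap N=\{0\}$, and \emph{singular} otherwise. A pair has a singular point exactly when it is not monotone: take $q=\delta/h$ on the common support of $h$ and $\delta$.

For a block $B=Z_j\setminus Z_{j-1}$ and $U\subset B$, the excess of $U$ for the pair $(L_B,N_B)$ equals $\ex(Z_{j-1}\cup U)$. By maximality of the chain,
\begin{equation}\label{eq:block}
\ex_B(B)=0,\qquad \ex_B(U)<0\quad\text{for }\emptyset\ne U\subsetneq B .
\end{equation}

\subsection{The general condition}

\begin{lemma}
Let $(L,N)$ be any pair of subspaces of $\R^\C$, and let $Z\ne\emptyset$.

\noindent(a) The set of $q$ for which \eqref{eq:main} has a solution with support $Z$ is the image of a smooth map $\Phi_Z$ defined on an open subset of a space of dimension $|\C|+\ex(Z)$.

\noindent(b) The set of $q$ such that $qh\in N$ for some $h\in L$ with support $Z$ is semialgebraic, of dimension at most $|\C|+\ex(Z)-1$.

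\noindent In particular, under (i), almost every $q$ is regular and has only solutions with tight support. If (i) fails, no $q$ is regular.
\end{lemma}

\begin{proof}
Consider the triples $(h,\delta,q|_{\C\setminus Z})$ in which $h\in L(Z)$ and $\delta\in N(Z)$ have equal nonzero signs throughout $Z$. For (a), define $\Phi_Z$ by setting $q=\delta/(e^h-1)$ on $Z$. For (b), set $q=\delta/h$ on $Z$. This map is rational and unchanged by a common rescaling of $h$ and $\delta$, so its image loses a dimension. Finally, if $\ex(Z)>0$, then $qL(Z)$ meets $N(Z)$ nontrivially by dimension.
\end{proof}

\begin{lemma}
For a monotone or linear pair, \eqref{eq:main} has only the zero solution at every regular $q$.
\end{lemma}

\begin{proof}
The vector $\delta=q(e^h-1)$ has the signs of $h$, which settles the monotone case. In the linear case write $h=z_\tau-z_\sigma$. Then $e^{z_\sigma}\delta=q(e^{z_\tau}-e^{z_\sigma})$ lies in $qL\cap N$, so $\delta=0$.
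\end{proof}

The next lemma is the key step. It says that near a singular point a second solution branches off, unless the block is linear.

\begin{lemma}
Let $(L,N)$ be a pair on $B$ that satisfies \eqref{eq:block} and is not linear. Every neighborhood of a singular point contains a point $q$ with nowhere zero vectors $h\in L$ and $\delta=qh\in N$ such that

\noindent(a) $qL+N+\operatorname{span}(\delta h)=\R^B$, and

\noindent(b) $s\delta/(1-e^{-sh})$ is regular for all sufficiently small $s\ne0$.
\end{lemma}

\begin{proof}
\emph{Step 1: a convenient singular point.}
Let the columns of $\mathbf G$ and $\mathbf H$ be bases of $L$ and $N^\perp$. By \eqref{eq:block}, the matrix $\mathbf H^\top\operatorname{diag}(q)\mathbf G$ is square. Its determinant $P(q)$ vanishes exactly at the singular points. We identify its kernel with $\{h\in L:qh\in N\}$ and its cokernel with $\{\lambda\in N^\perp:q\lambda\in L^\perp\}$.

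By Lemma 1, $P$ is not identically zero. It is affine in each coordinate and hence harmonic. By the maximum principle, it takes both signs in every ball around the given singular point.

Let $E$ be the set of $q$ at which some nonzero kernel or cokernel vector has a zero entry. We have
\[
\dim N^\perp(U)=|U|-\dim N+\dim N(B\setminus U),
\]
and likewise for $L$. So the excess of $U$ for the pair $(N^\perp,L^\perp)$ is $\ex_B(B\setminus U)$. By Lemma 1(b) and \eqref{eq:block}, $E$ is semialgebraic of codimension at least two. Its complement in the ball is therefore dense and connected, and $P(q^*)=0$ for some $q^*\notin E$ in the ball.

A space of dimension two contains a nonzero vector with a zero entry. Hence the corank at $q^*$ is one, and the kernel and cokernel vectors $h^*$ and $\lambda^*$ are nowhere zero.

\emph{Step 2: the second-order coefficient.}
Let $(r,\lambda)$ range over a small neighborhood $\mathcal O$ of $(q^*\lambda^*,\lambda^*)$ in $L^\perp\times N^\perp$. Then $q=r/\lambda$ is close to $q^*$ and has cokernel vector $\lambda$, so it has corank one. Choose a nowhere zero kernel vector $h$ that depends smoothly on $(r,\lambda)$. Put
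\[
\delta=qh,\qquad \kappa=\ip{r}{h^2}=\ip{\lambda}{\delta h}.
\]
The adjugate matrix has rank one, so the derivative of $P$ at $q$ in a direction $g$ is $c\ip{\lambda}{gh}$ for some $c\ne0$. Since $s\delta/(1-e^{-sh})=q+sqh/2+O(s^2)$, the value of $P$ at this point is $c\kappa s/2+O(s^2)$. Also $qL+N=\lambda^\perp$. Thus (a) and (b) hold wherever $\kappa\ne0$.

It remains to show that the pair is linear if $\kappa=0$ throughout $\mathcal O$. Assume that $\kappa$ vanishes there.

\emph{Step 3: two identities.}
We have $L^\perp+qN^\perp=(L\cap q^{-1}N)^\perp=h^\perp$, and $rh\in h^\perp$ because $\kappa=0$. So there is $\mu\in N^\perp$ with $rh+q\mu\in L^\perp$. This linear system has constant rank, so $\mu$ can be chosen smoothly. Put $v=\mu/\lambda$ and $u=h+v$. Then
\begin{equation}\label{eq:uv}
ru\in L^\perp,\qquad \lambda v\in N^\perp .
\end{equation}
Let $\partial$ be any directional derivative on $\mathcal O$. Since $\partial h\in L$ and $h\,\partial q+q\,\partial h=\partial\delta\in N$,
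\[
\ip{rh}{\partial h}=-\ip{\mu}{q\,\partial h}=\ip{\mu}{h\,\partial q}=\ip{vh}{\partial r-q\,\partial\lambda}.
\]
Therefore
\[
0=\partial\kappa=\ip{\partial r}{h^2}+2\ip{rh}{\partial h}=\ip{\partial r}{u^2-v^2}-2\ip{\partial\lambda}{v\delta}.
\]
The vectors $\partial r\in L^\perp$ and $\partial\lambda\in N^\perp$ are arbitrary, so
\begin{equation}\label{eq:two}
u^2-v^2\in L,\qquad v\delta\in N .
\end{equation}

\emph{Step 4: a Riccati equation.}
By \eqref{eq:uv}, the equations $\dot r=ru$ and $\dot\lambda=\lambda v$ define a vector field on $\mathcal O$. A dot denotes differentiation along it, and in particular $\dot q=qh$. Put $a=\dot u+u^2$ and $b=\dot v+v^2$. Differentiating \eqref{eq:uv} gives $ra\in L^\perp$ and $\lambda b\in N^\perp$. By \eqref{eq:two},
\[
a-b=\dot h+(u^2-v^2)\in L,\qquad q(a-b)=\dot\delta+2v\delta\in N .
\]
The kernel is spanned by $h$, so $a-b=\beta h$ for a scalar $\beta$.

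The vector $g=a-\beta u=b-\beta v$ then satisfies $\lambda g\in N^\perp$ and $q\lambda g\in L^\perp$. The cokernel is spanned by $\lambda$, so all entries of $g$ equal one scalar $\alpha$. Hence, with scalar functions $\alpha$ and $\beta$ on $\mathcal O$,
\begin{equation}\label{eq:ric}
\dot u=-u^2+\beta u+\alpha,\qquad \dot v=-v^2+\beta v+\alpha,\qquad \dot\delta=(\beta-2v)\delta .
\end{equation}

We claim that $u^k-v^k\in L$ and $v^k\delta\in N$ throughout $\mathcal O$, for every $k\ge0$. This is known for $k\le1$. Suppose that it holds up to $k\ge1$. By \eqref{eq:ric}, the derivatives of the two vectors are
\begin{gather*}
k\{-(u^{k+1}-v^{k+1})+\beta(u^k-v^k)+\alpha(u^{k-1}-v^{k-1})\}\in L,\\
\{-(k+2)v^{k+1}+(k+1)\beta v^k+k\alpha v^{k-1}\}\delta\in N .
\end{gather*}
This proves the claim for $k+1$. By polynomial interpolation,
\begin{equation}\label{eq:phi}
\varphi(u)-\varphi(v)\in L,\qquad \varphi(v)\delta\in N\qquad\text{for every function }\varphi:\R\to\R .
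\end{equation}

\emph{Step 5: linearity.}
Choose a point of $\mathcal O$ at which the $2|B|$ entries of $u$ and $v$ take as many distinct values as possible. The pattern of ties is then constant on a neighborhood $\mathcal O'$ of that point. Let $V$ be the set of tie classes. For a cell $i$, let $\tau(i)$ be the class of $u_i$ and $\sigma(i)$ the class of $v_i$. By \eqref{eq:phi}, the space $L'=\{z_\tau-z_\sigma:z\in\R^V\}$ is contained in $L$. At every point of $\mathcal O'$ we have $h=u-v\in L'$, and $z_\sigma\delta\in N$ for all $z$.

Now take any $(h',\delta')\in L\times N$ close to the value of $(h,\delta)$ at the chosen point. The vector $q'=\delta'/h'$ is singular and close to $q$. It therefore has corank one and a cokernel vector $\lambda'$ close to $\lambda$. Then $(q'\lambda',\lambda')\in\mathcal O'$, and the kernel vector there is proportional to $h'$. Hence $h'\in L'$ and $z_\sigma\delta'\in N$. Such $h'$ span $L$ and such $\delta'$ span $N$. So $L=L'$ and $z_\sigma N\subset N$, and the pair is linear.
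\end{proof}

\begin{lemma}
Assume (i), and let $B$ be a block that is not linear. Suppose that the restriction of $q^0\in\R_{>0}^\C$ to $B$ is singular for $(L_B,N_B)$. Then every neighborhood of $q^0$ contains a nonempty open set on which \eqref{eq:main} has a nonzero solution.
\end{lemma}

\begin{proof}
Write $B=Z\setminus Z'$ with $Z=Z_j$ and $Z'=Z_{j-1}$. Choose $q$ near $q^0$ whose restriction to $B$ is as in Lemma 3 and whose restriction to $Z'$ is regular for $(L(Z'),N(Z'))$. Extend the vectors $h$ and $\delta$ of Lemma 3 to elements of $L(Z)$ and $N(Z)$.

Since $Z'$ is tight, $qL(Z')\oplus N(Z')=\R^{Z'}$. The implicit function theorem gives $g_s\in L(Z')$ and $\gamma_s\in N(Z')$, tending to zero with $s$, such that
\[
q(e^{sh+g_s}-1)=s\delta+\gamma_s\quad\text{on }Z' .
\]
Let $q_s=s\delta/(e^{sh}-1)$ on $B$ and $q_s=q$ elsewhere. Then $q_s\to q$ as $s\to0$, and $h_s=sh+g_s$ is a nonzero solution of \eqref{eq:main} at $q_s$.

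For small $s\ne0$, the vector $q_se^{h_s}$ is regular on $B$ by Lemma 3(b), and on $Z'$ by continuity. It is therefore regular for $(L(Z),N(Z))$: a kernel vector must vanish first on $B$ and then on $Z'$. Since $Z$ is tight, the map $g\mapsto q_s(e^g-1)$ from $L(Z)$ to $\R^Z/N(Z)$ has an invertible derivative at $h_s$. By the implicit function theorem, a nonzero solution exists at every point near $q_s$.
\end{proof}

\noindent{\it Proof of Theorem \ref{thm:main}.}
Assume (i) and (ii). By Lemma 1, almost every $q$ is regular on each block and has only solutions with tight support. Such supports lie in $Z_m$, the largest tight set. If $h\ne0$ were a solution, take the smallest $j$ with $h\in L(Z_j)$. The restriction of $h$ to $Z_j\setminus Z_{j-1}$ would be a nonzero solution for that block, contrary to Lemma 2.

Suppose that $\ex(Z)>0$. The rank of the linear map $g\mapsto qg$ from $L(Z)$ to $\R^Z/N(Z)$ is maximal on an open set of $q$ of full measure, and this maximum is less than $\dim L(Z)$. For such $q$, the map $h\mapsto q(e^h-1)$ between the same spaces has derivative $g\mapsto qe^hg$, so it has constant rank near $h=0$. Its zero set near $0$ is a manifold of positive dimension.

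Finally, assume (i). At every regular $q$ the solution $h=0$ is isolated, which is local identification. If a block is neither monotone nor linear, it has a singular point, and Lemma 4 applies. \hfill$\Box$

\subsection{Hierarchical mechanisms}

The group $\Gamma$ of separate permutations of the levels of each variable acts transitively on $\C$. It preserves $N_0$, $N_R$ and every hierarchical $L$.

\begin{lemma}
Let $\Gamma$ preserve $L$ and $N$. If $\ex(\C)<0$, then $\ex(Z)<0$ for all $Z\ne\emptyset$. If $\ex(\C)=0$, then (i) holds, the minimal nonempty tight sets $Z$ partition $\C$, and $L=\bigoplus L(Z)$ and $N=\bigoplus N(Z)$ over these sets.
\end{lemma}

\begin{proof}
By \eqref{eq:super}, the union of all maximizers of $\ex$ is a maximizer. It is invariant under $\Gamma$, so it is $\emptyset$ or $\C$. This gives the statements about the sign of $\ex$. If $\ex(\C)=0$, the minimal nonempty tight sets are disjoint, and they cover $\C$ by transitivity. The dimensions of all their spaces $L(Z)$ and $N(Z)$ add up to $|\C|=\dim L+\dim N$, which gives both direct sums.
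\end{proof}

\noindent{\it Proof of Theorem \ref{thm:hier}.}
Here $\ex(\C)=d-n$, so the cases $d\ne n$ follow from Lemma 5 and Theorem \ref{thm:main}. Let $d=n$. The mechanism $[XA][D]$, with $D$ possibly empty, is linear: take $\tau=(x,w_A)$ and $\sigma=w_D$, with disjoint ranges. It is generically identifiable by Lemmas 5, 1 and 2.

Conversely, assume generic identifiability. Each minimal nonempty tight set $Z$ is the first block of some maximal chain. A nowhere zero contrast $b(x)$ lies in $L\cap N_0$, and by Lemma 5 so does $b1_Z$. Hence this block is not monotone, and Theorem \ref{thm:main} shows that it is linear. Taking the disjoint union of the sets $V$, we see that $(L,N_0)$ is itself linear. Since $N_0$ contains the difference of the indicators of $(x,w)$ and $(x',w)$, the map $\sigma$ depends only on $w$.

Choose $z$ linearly in $h$ with $h=z_\tau-z_\sigma$, and put $\nu_h=z_\sigma$. For $h,h'\in L$,
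\begin{equation}\label{eq:prod}
hh'+\nu_hh'+\nu_{h'}h=(zz')_\tau-(zz')_\sigma\in L .
\end{equation}
Averaging the linear map $\nu$ over $\Gamma$ preserves membership of the left side in $L$. So we may assume that $\nu$ commutes with $\Gamma$.

Call a subset of a generator a \emph{term}. Then $L$ is the direct sum, over the terms $S$, of the analysis-of-variance interaction spaces $H_S$. These are pairwise inequivalent, absolutely irreducible representations of $\Gamma$. By Schur's lemma, $\nu$ acts on $H_S$ as a scalar $c_S$. Moreover $c_S=0$ if $X\in S$, because $\nu_h$ does not depend on $x$.

A variable with at least three levels has a contrast whose square is not constant. Taking $h$ and $h'$ in \eqref{eq:prod} to be products of contrasts, we obtain the following rule.

\begin{quote}
(R) Let $S$ and $S'$ be terms with $1+c_S+c_{S'}\ne0$. If $S\cap S'$ contains no binary variable, then $S\cup S'$ is a term.
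\end{quote}

Let $A$ be the set of observed variables common to all generators that contain $X$. Call a term $S$ \emph{outer} if $X\notin S$ and $S\not\subset A$. If there is no outer term, the mechanism is $[XA]$. For an outer term $S$, choose a generator $G\ni X$ with $S\not\subset G$. The union of $S$ and $G\setminus S$ is not a term, so (R) forces $c_S=-1$. Thus any two outer terms satisfy $1+c_S+c_{S'}\ne0$. In particular, every maximal outer term contains every variable outside $A\cup\{X\}$ that occurs in the mechanism.

Suppose that there are two maximal outer terms $F\ne F'$, and let $i\in F\setminus A$. The set $F\cup F'$ is not a term. It is the union of the outer terms $F$ and $(F'\setminus F)\cup\{i\}$, so $i$ is binary by (R). It is also the disjoint union of $F\setminus\{i\}$ and $(F'\setminus F)\cup\{i\}$, so $F\setminus\{i\}$ is not outer. Hence $i$ is the only variable of the mechanism outside $A\cup\{X\}$.

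It follows that only one generator contains $X$, namely $XA$. Also $A\cup\{i\}$ is not a term, since it would contain both $F$ and $F'$. Let $n_A$ be the number of values of $w_A$. Then $d=Jn_A+d'$, where the terms containing $i$ contribute $d'$, and $0<d'<n_A$. This contradicts $d=n$, because $n_A$ divides $n$.

So there is a single maximal outer term $D$. If only one generator contains $X$, the mechanism is $[XA][D]$. Otherwise, let $G$ and $G'$ be two such generators. Applying (R) to $G$ and $(G'\setminus G)\cup\{X\}$ shows that $J=2$. Removing $X$ from any generator that contains it leaves an outer term, which is a subset of $D$. Thus the terms without $X$ are exactly the subsets of $D$, and $D\cup\{X\}$ is not a term. Then $d=n_D+d'$ with $0<d'<n_D$, which again contradicts $d=n$. \hfill$\Box$

\subsection{Randomized experiments}

\noindent{\it Proof of Theorem \ref{thm:rand}.}
(1) Put $\Delta_x(g)=g(1,x,+)-g(0,x,+)$. The parameter space $\Theta$ consists of the pairs $(p,\eta)$ with $p>0$, $\Delta_x(p)=0$ for all $x$, and $\eta\in L$. The map $\Psi(p,\eta)=p\expit(\eta)=q$ has differential
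\begin{equation}\label{eq:dq}
dq=\expit(\eta)\,(dp+f\,d\eta).
\end{equation}
Taking $d\eta=b(x)$ shows that it is onto whenever $\Delta_x(f)\ne0$ for all $x$. Each $\Delta_x(f)$ is analytic on the convex set $\Theta$. It is not identically zero, because $L$ has the main effects of $T$ or of $Y$. So $\Psi$ is a submersion on an open set $\Theta^\circ$ of full measure, and preimages of null sets are null.

The proof of Theorem \ref{thm:main} applies to any pair $(L,N)$. It now gives the sufficiency of (i) and (ii), and the necessity of (i). By Lemma 4 and the continuity of $\Psi$, we also have the following.

\begin{quote}
(S) Under (i), generic identifiability fails if some interior point of $\Psi(\Theta)$ is singular on a block that is not linear.
\end{quote}

If $L$ contains $[TX]$, then $\Psi(\Theta)$ is the whole positive orthant. Indeed, given $q$, we can choose $\eta(t,x)$ so that $q(t,x,+)\{1+e^{-\eta(t,x)}\}$ does not depend on $t$. So (ii) is necessary in this case.

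\medskip\noindent(2) The space $N_R$ has codimension $2K+J-1$. For mechanisms other than $[X]$, part (1) and Lemma 5 leave only the case $d=2K+J-1$.

Choose two levels of $X$ and two values of $(t,y)$. The vectors of $N_R$ supported on these four cells form a line, spanned by a vector with entries $\pm1$. Hence only constant functions $g$ satisfy $gN_R\subset N_R$. By Lemma 5, $\C$ is the only block. It is not monotone, since contrasts $b(x)$ lie in $L\cap N_R$. If it is linear, then $\sigma$ is constant. In that case $L$ is closed under products, so there is only one generator. Conversely, a mechanism with one generator is linear.

It remains to treat the mechanisms with several generators and $d=2K+J-1$. The excess $d-(2K+J-1)$ is negative for those with main effects only. It equals $0$ for $[X][TY]$, $J-K$ for $[TX][Y]$, and $(J-2)(K-1)$ for $[T][XY]$. It equals $J-1$, $(J-2)K+1$ and $(J-1)(K-1)$ for $[TX][TY]$, $[TX][XY]$ and $[TY][XY]$, so it is positive for these and all larger mechanisms.

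Part (1) covers $[TX][Y]$ with $J=K$. For the other two cases, $\Psi(\Theta)$ contains the open convex set
\[
Q=\{q>0:\ \Delta_x(q)>0\text{ for all }x\}.
\]
To see this, take $f=\rho(x)\epsilon^tq$, with $\epsilon>0$ so small that $\Delta_x(\epsilon^tq)<0$, and choose $\rho(x)>0$ to make $\Delta_x(f+q)=0$. By (S), it suffices to find a singular point in $Q$. Fix an outcome value $y_1$.

For $[T][XY]$ with $J=2$, define, as vectors in $x$,
\[
\begin{aligned}
h(t,\cdot,y_1)&=(1+t,\,-2+t), & \delta(t,\cdot,y_1)&=s_t(K-1)(1,-1),\\
h(t,\cdot,y)&=(-2+t,\,1+t), & \delta(t,\cdot,y)&=s_t(-1,1)\qquad(y\ne y_1),
\end{aligned}
\]
where $s_0,s_1>0$. Then $h\in L$ and $\delta\in N_R$. The singular point $q=\delta/h$ lies in $Q$ when $s_1/s_0$ is large.

For $[X][TY]$, let $h=b(x)-\bar b(t,y)$, where $\bar b(t,y)$ is the mean of $b$ with weights $q(t,\cdot,y)$. Then $qh\in N_0$ and $\Delta_x(qh)=(\Lambda b)_x$, where $\Lambda$ is the symmetric matrix with
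\[
b^\top\Lambda b=\sum_{x,y}q(1,x,y)\{b(x)-\bar b(1,y)\}^2-\sum_{x,y}q(0,x,y)\{b(x)-\bar b(0,y)\}^2 .
\]
This matrix annihilates constants. Fix $q(0,\cdot,\cdot)=1$. If $q(1,\cdot,\cdot)=2$, then $\Lambda$ is positive definite on contrasts. Alternatively, let $q(1,x,y)=2K$ when the conditions $x=1$ and $y=y_1$ both hold or both fail, and let $q(1,x,y)=\epsilon$ otherwise. For small $\epsilon$, the form is then negative at the indicator of $x=1$. Both points lie in $Q$. Somewhere on the segment between them, $\Lambda b=0$ for a nonzero contrast $b$, and that point is singular.

Finally, under $[X]$ we have $\Delta_x(q)=0$. So \eqref{eq:main} with $h=b(x)$ says only that $e^b-1$ lies in the left kernel of the $J\times2K$ matrix $q$. The rows of this matrix vary freely in an open subset of a hyperplane. Its generic rank is therefore $\min(J,2K-1)$. \hfill$\Box$

\subsection{Subgroup effects}

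\noindent{\it Proof of Theorem \ref{thm:ce}.}
The joint distribution determines $CE_x$, so assume that it is not generically identifiable. We use the following consequence of Lemma 1(a) and Sard's theorem. Let $Q$ be an open set in which the points $q$ with a nonzero solution do not form a null set. Then, for some $Z\ne\emptyset$, the map $\Phi_Z$ is a submersion into $Q$ on a nonempty open set $\mathcal U$ of triples.

A submersion is an open map. So if a parameter and its equivalent given by a triple in $\mathcal U$ satisfy a strict inequality, then every nearby parameter has an equivalent that satisfies it too. In each part it therefore suffices to find one example with its triple in $\mathcal U$.

\medskip\noindent(1) Take $Q$ to be the whole orthant, and let $(t^*,x,y^*)\in Z$. The space $N_0(Z)$ is closed under multiplication by functions of $(t,y)$. So $\delta(t^*,x,+)$ does not vanish identically on it. Choose a triple in $\mathcal U$ for which $\delta(t^*,x,+)\ne0$ and the vectors $q_t=q(t,x,\cdot)$, $t=0,1$, are not proportional. Put
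\[
m_t=\sum_yq_t(y),\quad \mu_t=\sum_yy\,q_t(y),\quad \tilde m_t=\sum_y\delta(t,x,y),\quad \tilde\mu_t=\sum_yy\,\delta(t,x,y).
\]
Any $\eta\in L$ may be combined with this $q$. With $e^{-\eta}=c(y)$,
\[
CE_x=\frac{\mu_1+\ip{yq_1}{c}}{m_1+\ip{q_1}{c}}-\frac{\mu_0+\ip{yq_0}{c}}{m_0+\ip{q_0}{c}} .
\]
Since $yq_t$ is not proportional to $q_t$, this rational function of $c$ has poles exactly along the two nonparallel hyperplanes $m_t+\ip{q_t}{c}=0$. For the equivalent parameter, $(m_t,\mu_t)$ is replaced by $(m_t+\tilde m_t,\mu_t+\tilde\mu_t)$, so at least one hyperplane moves. The two rational functions therefore differ at some positive $c$.

\medskip\noindent(2) Keep the same triple, and take $e^{-\eta}=a_tc(y)$. The mean in arm $t$ of subgroup $x$ is $(\mu_t+b_t\xi_t)/(m_t+b_t)$. Here $\xi_t=\ip{yq_t}{c}/\ip{q_t}{c}$, and $b_t=a_t\ip{q_t}{c}$ is an arbitrary positive number. Choose $c$ so that
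\[
\min_t\xi_t>\max_t\mu_t/m_t,\qquad \xi_0\ne\xi_1,\qquad \tilde\mu_{t^*}\ne\xi_{1-t^*}\tilde m_{t^*}.
\]
The first condition is open, and it holds when $c$ is concentrated on the largest outcome value. The other two hold on dense open sets.

For $\theta$ between $\max_t\mu_t/m_t$ and $\min_t\xi_t$, the choice $b_t=(\theta m_t-\mu_t)/(\xi_t-\theta)$ makes both means equal to $\theta$. At the equivalent parameter, the mean in arm $t$ is $\theta+\phi_t(\theta)$, where
\[
\phi_t(\theta)=\frac{(\tilde\mu_t-\theta\tilde m_t)(\xi_t-\theta)}{\tilde m_t(\xi_t-\theta)+m_t\xi_t-\mu_t}.
\]
These two rational functions differ, because $\phi_{1-t^*}$ vanishes at $\xi_{1-t^*}$ and the numerator of $\phi_{t^*}$ does not. So for some admissible $\theta$ we have $CE_x=0$, while the equivalent parameter has a nonzero effect. The mean in arm 1 is strictly increasing in $b_1$. A small change of $b_1$ in the appropriate direction gives strictly opposite signs.

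\medskip\noindent(3) We first show that $\theta=CE_x$ varies along the fibers of $\Psi$. At a point of $\Theta^\circ$, \eqref{eq:dq} shows that $(dp,d\eta)=(fg,-g)$ is tangent to the fiber whenever $g\in L$ and $\Delta_{x'}(fg)=0$ for all $x'$. Take $g=c(y)+b(x')$ with $b(x)=0$, and use the other values of $b$ to meet the constraints for $x'\ne x$. Put
\[
\ell(y)=f(1,x,y)-f(0,x,y),\qquad \ell'(y)=y\,\ell(y)-\theta f(0,x,y).
\]
The remaining constraint is $\ip{\ell}{c}=0$, and $p(0,x,+)\,d\theta=\ip{\ell'}{c}$. So $\theta$ varies along the fiber if $\ell$ and $\ell'$ are linearly independent.

They are independent at some point of $\Theta$. If $K\ge3$, take $\eta=0$ and let the two arms differ at exactly two outcome values. Then $\theta\ne0$ and $\ell\ne0$, and $\ell'$ is nonzero at a third value, where $\ell$ vanishes. If $L$ has the main effects of $T$, take equal arms and $\eta=t$. Then $\ell$ is nowhere zero and $\ell'=y\ell$. By analyticity, we may shrink $\Theta^\circ$, keeping it open and of full measure, so that independence holds on it for every $x$. Now take $Q=\Psi(\Theta^\circ)$, with corresponding $Z$ and $\mathcal U$.

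The map $\delta\mapsto\delta^\ast=(2t-1)\delta$ identifies $N_R$ with the $J\times2K$ tables whose row and column sums are zero. The support of a nonzero table of this kind contains a cycle, and alternating entries $\pm1$ along the cycle give another such table. So $N_R(Z)$ contains a vector for which some row $x$ of $\delta^\ast$ has exactly two nonzero entries, $1$ and $-1$. If they lie in different arms, then $\delta(0,x,+)\ne0$. If they lie in the same arm, then $\sum_{t,y}y\,\delta^\ast(t,x,y)\ne0$. One of these two linear functions is therefore nonzero at some triple in $\mathcal U$. Fix that triple.

The equivalent parameter has the same $CE_x$ only if
\[
\theta\,\delta(0,x,+)=\sum_{t,y}y\,\delta^\ast(t,x,y),
\]
and this holds for at most one value of $\theta$. Since $\theta$ varies along the fiber of $\Psi$ over $q$, some parameter in that fiber has an equivalent parameter with a different $CE_x$. \hfill$\Box$

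\end{document}
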